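# Schur complement systems for 3D fluid–2D plate interaction on a cube: sharp conditioning and lower bounds on iteration counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besabe and Lee reduce each time step of a Stokes–Kirchhoff plate problem to a system with matrix $S=BW^{-1}B^T$, which they precondition by $M=BB^T$. We determine the limits of this preconditioner for their finite elements on a cube, with fixed physical parameters, mesh size $h$ and time step $\delta t\le1$. On matching quasi-uniform meshes in which every element has an interior vertex, we prove $\kappa(S)\simeq h^{-1}(h+\sqrt{\delta t})^{-1}$ and $\kappa(M^{-1}S)\simeq h^{-1}+\delta t\,h^{-2}$. We then count conjugate gradient steps for the worst right-hand side, at fixed tolerance and in exact arithmetic. On uniform meshes of this kind, the preconditioned method needs at least $ch^{-1/2}$ steps for every $\delta t$, whereas for fixed $\delta t$ the unpreconditioned method needs only $O(h^{-2/5})$. If the basis functions on these meshes are rescaled by random factors $1+O(h^\alpha)$, with any fixed $\alpha\ge1$, then for each $\delta t$ our upper and lower bounds match with high probability. For fixed $\delta t$, the resulting orders are $h^{-3/4}$ with the preconditioner and $h^{-2/5}$ without it.

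**Keywords:** Fluid–structure interaction; Schur complement method; Kirchhoff plate; Krylov methods; Lower bounds

## 1. Introduction

A light structure in an incompressible flow calls for tight numerical coupling, because the added-mass effect can make loose coupling unstable [1]. One way to keep separate solvers is to treat the interface traction as a Lagrange multiplier and to eliminate every unknown except this multiplier and the pressure. The cost of a time step then depends on the number of Krylov iterations for the remaining Schur complement system.

De Castro, Lee and Wiecek [2] analyzed this approach for a fluid and a structure of equal dimension. Besabe and Lee [3] extended it to a 3D fluid and a 2D plate, building on their discretization in [4]. They propose the preconditioner $M=BB^T$ and state the bounds $\kappa(S)=O(h^{-7})$ and $\kappa(M^{-1}S)=O(h^{-3})$. Their experiments show preconditioned iteration counts that vary little with the mesh. The true orders, and whether the counts stay bounded, are left open.

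For the unsteady Stokes equations alone, it is classical that a pressure Laplacian is a good preconditioner only for small time steps [5], and uniform inf-sup conditions are available [6, 7]. Norms for interface multipliers are studied in [8]. Condition numbers, however, give no lower bound on iteration counts, since Krylov methods exploit outliers and clusters [9]. Potential theory gives asymptotic convergence bounds from a limiting eigenvalue distribution [10], but the counts below depend on a vanishing fraction of the eigenvalues. Lower bounds over all matrices with a given condition number [11] do not apply to a particular finite element matrix.

In this work, we find the exact orders of both condition numbers and prove upper and lower bounds on both iteration counts, uniformly in the time step. We use the cube and the elements of the first test in [3], with fixed physical parameters. The table lists special cases of Theorems 4.3, 5.2 and 5.8. Steps are counted for the worst right-hand side, at fixed tolerance and in exact arithmetic.

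| Time step | $\kappa(S)$ | $\kappa(M^{-1}S)$ | Steps without $M$ | Steps with $M$ |
|---|---|---|---|---|
| $\delta t\le h^2$ | $h^{-2}$ | $h^{-1}$ | $h^{-1}$ | $h^{-1/2}$ |
| $\delta t=h$ | $h^{-3/2}$ | $h^{-1}$ | $h^{-3/4}$ † | $h^{-1/2}$ |
| $\delta t=h^{2/3}$ | $h^{-4/3}$ | $h^{-4/3}$ | $h^{-2/3}$ † | $h^{-2/3}$ † |
| $\delta t$ fixed | $h^{-1}$ | $h^{-2}$ | $h^{-2/5}$ † | $h^{-3/4}$ † |

Every entry is a two-sided estimate under the mesh hypothesis (H1) of Sec. 3. The lower bounds on steps also require a uniform mesh. For the entries marked †, the lower bound holds with high probability after a tiny random rescaling of the basis, which separates nearly multiple eigenvalues. Without rescaling, we prove that the preconditioned method needs $ch^{-1/2}$ steps for every time step. On these meshes it is therefore never mesh independent, and for fixed $\delta t$ it is asymptotically slower than no preconditioning.

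Secs. 2 and 3 describe the model and its discretization. Sec. 4 treats condition numbers, Sec. 5 treats iteration counts, and Sec. 6 concludes.

## 2. Governing Equations

The fluid fills $\Omega_f=(0,1)^2\times(-1,0)$, with coordinates $(r_1,r_2,r_3)$. The plate is the top face $\Omega_p$, with normal $\mathbf n=(0,0,1)^T$. The velocity $\mathbf u$, pressure $p$ and displacement $w$ satisfy
$$
\begin{aligned}
&\rho_f\partial_t\mathbf u-2\nu_f\nabla\cdot D(\mathbf u)+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0&&\text{in }\Omega_f,\\
&\rho_p\partial_{tt}w-\rho\,\partial_{tt}\Delta w+\Delta^2w=-\mathbf g\cdot\mathbf n,\qquad \mathbf u=\partial_tw\,\mathbf n&&\text{on }\Omega_p .
\end{aligned}
$$
Here $D$ is the symmetric gradient and $\mathbf g=2\nu_fD(\mathbf u)\mathbf n-p\mathbf n$ is the traction. The velocity vanishes on the other five faces, and $w=\Delta w=0$ on $\partial\Omega_p$. The parameters $\rho_f,\nu_f,\rho_p>0$ and $\rho\ge0$ are fixed.

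We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ products on $\Omega_f$ and $\Omega_p$. The $L^2$ and $H^1$ norms of a function on its own domain are $\|\cdot\|$ and $\|\cdot\|_1$, and $\|\cdot\|_{\Omega_p}$ is the $L^2$ norm of a trace.

## 3. Fully discrete problem

We assume the following throughout.

**(H1)** The tetrahedral mesh is shape regular, with element diameters comparable to $h$, and the plate carries the induced triangulation. Every tetrahedron has a vertex inside $\Omega_f$, and every plate triangle has a vertex inside $\Omega_p$.

For the lower bounds on iteration counts we also assume uniformity.

**(H2)** The mesh consists of cubes of side $h$, all subdivided in the same way.

Both hold if each cube is cut into 24 tetrahedra using its center and the centers of its faces.

The velocity space $\mathbf U_h$ and the plate space $V_h$ consist of continuous piecewise quadratics with the Dirichlet conditions above. The pressure space $Q_h$ and the vector-valued traction space $\mathbf G_h$ consist of continuous piecewise linears. We identify functions with their vectors of nodal values, and denote nodal interpolation by $I_h$. The discrete Laplacian on $V_h$ is defined by $\langle\Delta_hw,\eta\rangle=-\langle\nabla w,\nabla\eta\rangle$.

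Let $0<\delta t\le1$, and set
$$
\epsilon=\max\{h,\sqrt{\delta t}\},\qquad \|f\|_\epsilon^2=\|f\|^2+\epsilon^2\|\nabla f\|^2 .
$$
All constants, including those in $\lesssim$ and $\simeq$, are independent of $h$ and $\delta t$. All statements concern $h\le h_0$, with $h_0$ independent of $\delta t$.

### 3.1. Schur complement system

Write $x=(\mathbf u,w)$ and $y=(p,\mathbf g)$. Let $[\cdot,\cdot]$ be $h^3$ times the Euclidean product, with norm $\|\cdot\|_0$, and put $\|a\|_A^2=[Aa,a]$. Then
$$
\|x\|_0^2\simeq\|\mathbf u\|^2+h\|w\|^2,\qquad \|y\|_0^2\simeq\|p\|^2+h\|\mathbf g\|^2 .
$$
Define the matrix $B$ and the symmetric matrix $W$ by
$$
\begin{aligned}
[Bx,y]&=(\nabla\cdot\mathbf u,p)+\langle\mathbf u+w\mathbf n,\mathbf g\rangle,\\
\|x\|_W^2&=\rho_f\|\mathbf u\|^2+2\nu_f\delta t\|D(\mathbf u)\|^2+\rho_p\|w\|^2+\rho\|\nabla w\|^2+\delta t^2\|\Delta_hw\|^2 .
\end{aligned}
$$
These are the matrices $\widetilde{\mathcal B}$ and $\widetilde{\mathcal W}$ of [3, Sec. 4], multiplied by $h^{-3}$. Up to scalar factors, the Schur complement of a backward Euler step and its preconditioner are $S=BW^{-1}B^T$ and $M=BB^T$. Thus
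$$
\|y\|_S=\sup_x\frac{|[Bx,y]|}{\|x\|_W},\qquad \|y\|_M=\sup_x\frac{|[Bx,y]|}{\|x\|_0}. \tag{1}
$$
Korn's inequality, the inverse inequality and $\|\nabla w\|^2\le\|w\|\|\Delta_hw\|$ give
$$
\|(\mathbf u,0)\|_W\simeq\|\mathbf u\|_\epsilon,\qquad \|\mathbf u\|_\epsilon+\|w\|_\epsilon\lesssim\|x\|_W. \tag{2}
$$
The entries of $B$ are $O(h^{-1})$ and couple only nodes at distance $O(h)$. Together with (1) and (2), this yields
$$
\|y\|_S\lesssim\|y\|_M\lesssim h^{-1}\|y\|_0. \tag{3}
$$

Under (H2) we also use a *periodic problem*. It is defined by the same formulas after opposite side walls are identified. Its velocities vanish only on the bottom face, and its plate has no boundary.

## 4. Conditioning of the Schur complement matrix

We first identify the two norms in (1). For $\boldsymbol\mu\in\mathbf G_h$, let
$$
\|\boldsymbol\mu\|_*=\sup_{\mathbf v\in\mathbf U_h}|\langle\mathbf v,\boldsymbol\mu\rangle|/\|\mathbf v\|_\epsilon .
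$$
The next two lemmas hold for both the original and the periodic problem.

**Lemma 4.1.** For $\boldsymbol\mu\in\mathbf G_h$ and $w\in V_h$,
$$
\frac{h^{1/2}}{\epsilon}\|\boldsymbol\mu\|\lesssim\|\boldsymbol\mu\|_*\lesssim\frac{\|\boldsymbol\mu\|}{\epsilon^{1/2}},\qquad
\sup_{\eta\in V_h}\frac{|\langle\eta\mathbf n,\boldsymbol\mu\rangle|}{\|\eta\|}\simeq\|\boldsymbol\mu\cdot\mathbf n\|,\qquad
|\langle w\mathbf n,\boldsymbol\mu\rangle|\lesssim\|w\|_\epsilon\|\boldsymbol\mu\|_* .
$$

*Proof.* The upper bound on $\|\boldsymbol\mu\|_*$ follows from $\|\mathbf v\|_{\Omega_p}^2\lesssim\|\mathbf v\|\|\mathbf v\|_1$.

Let $\beta$ be the sum of the linear hat functions of the interior plate vertices, so that $\beta=1$ in the periodic problem. The components of $\beta\boldsymbol\mu$ lie in $V_h$. By (H1) and scaling, $\langle\beta\boldsymbol\mu,\boldsymbol\mu\rangle\simeq\|\boldsymbol\mu\|^2$. Applied to the normal component, this proves the second statement. The extension $\mathbf v$ of $\beta\boldsymbol\mu$ by zero nodal values satisfies $\|\mathbf v\|_\epsilon\lesssim\epsilon h^{-1/2}\|\boldsymbol\mu\|$, which gives the lower bound on $\|\boldsymbol\mu\|_*$.

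Finally, the Scott–Zhang interpolant [12] of $(1+r_3)w\mathbf n$ lies in $\mathbf U_h$, has trace $w\mathbf n$, and has $\epsilon$-norm $\lesssim\|w\|_\epsilon$. ∎

**Lemma 4.2.** For all $y=(p,\mathbf g)$,
$$
\|y\|_S^2\simeq\min_{q\in Q_h}\Big\{\|q\|_1^2+\epsilon^{-2}\|p-q\|^2+\|\mathbf g+q\mathbf n\|_*^2\Big\}, \tag{4}
$$
$$
\|y\|_M^2\simeq\|\nabla p\|^2+h^{-1}\|p\|_{\Omega_p}^2+h^{-1}\|\mathbf g\|^2. \tag{5}
$$

*Proof.* For $q\in Q_h$, integration by parts gives
$$
[Bx,y]=-(\mathbf u,\nabla q)+(\nabla\cdot\mathbf u,p-q)+\langle\mathbf u+w\mathbf n,\mathbf g+q\mathbf n\rangle-\langle w,q\rangle. \tag{6}
$$
With (2) and Lemma 4.1, this proves "$\lesssim$" in (4).

For the converse, put $F=\sup_{\mathbf u}|[B(\mathbf u,0),y]|/\|\mathbf u\|_\epsilon\lesssim\|y\|_S$. By [6, Theorem 3.1], uniformly in $\epsilon\in(0,1]$,
$$
\inf_{q\in H^1(\Omega_f)}\big(\|\nabla q\|+\epsilon^{-1}\|p-q\|\big)\lesssim\sup_{\mathbf v\in H_0^1(\Omega_f)^3}\frac{(\nabla\cdot\mathbf v,p)}{\|\mathbf v\|_\epsilon}.
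$$
Under (H1), [7, Proposition 2.9] provides a projection of $H_0^1(\Omega_f)^3$ onto its piecewise quadratic subspace. It is bounded in $L^2$ and $H^1$ and preserves $(\nabla\cdot\mathbf v,p)$ for $p\in Q_h$. The right-hand side is therefore $\lesssim F$.

In the periodic problem, apply this to four translates of the cube by mesh vectors, whose interiors cover the domain with fixed overlap. Join the resulting functions $q_j$ by a smooth partition of unity $\phi_j$. The bound persists because $\nabla\sum\phi_jq_j=\sum\phi_j\nabla q_j+\sum(q_j-p)\nabla\phi_j$.

Since $h\le\epsilon$, we may replace $q$ by its Scott–Zhang interpolant in $Q_h$. Then (6) with $w=0$ gives
$$
\|\nabla q\|+\epsilon^{-1}\|p-q\|+\|\mathbf g+q\mathbf n\|_*\lesssim F. \tag{7}
$$
Define $w_0\in V_h$ by $\langle\nabla w_0,\nabla\eta\rangle=\langle1,\eta\rangle$ for all $\eta\in V_h$, or take $w_0=1$ in the periodic problem. In both cases $\|(\mathbf 0,w_0)\|_W\lesssim1\lesssim\langle w_0,1\rangle$. Taking $x=(\mathbf 0,w_0)$ in (6) shows $|\langle w_0,q\rangle|\lesssim\|y\|_S$. Poincaré's inequality now gives $\|q\|_1\lesssim\|y\|_S$, which completes (4).

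For (5), use $h$ in place of $\epsilon$ in the definition of $F$. Then (6) with $q=p$, together with (7) and inverse inequalities, gives $F\simeq\|\nabla p\|+h^{-1/2}\|\mathbf g+p\mathbf n\|_{\Omega_p}$. By (1) and Lemma 4.1, $\|y\|_M\simeq F+h^{-1/2}\|\mathbf g\cdot\mathbf n\|$. This is equivalent to (5). ∎

Let $q$ be the minimizer in (4). Lemma 4.1 and $h^{1/2}\|q\|_{\Omega_p}\lesssim\|q\|$ imply
$$
\|y\|_0\lesssim\|q\|+\epsilon\|y\|_S\lesssim\|y\|_S. \tag{8}
$$

**Theorem 4.3.** Under (H1),
$$
\lambda_{\min}(S)\simeq1,\quad\lambda_{\max}(S)\simeq\frac1{h\epsilon},\quad
\lambda_{\min}(M^{-1}S)\simeq\min\Big\{h,\frac{h^2}{\epsilon^2}\Big\},\quad\lambda_{\max}(M^{-1}S)\simeq1 .
$$
Consequently $\kappa(S)\simeq(h\epsilon)^{-1}$ and $\kappa(M^{-1}S)\simeq h^{-1}+\delta t\,h^{-2}$.

*Proof.* We bound each Rayleigh quotient and give a vector attaining the bound.

The bound $\lambda_{\min}(S)\gtrsim1$ is (8). It is attained by the hydrostatic state $y=(1,-\mathbf n)$, as $q=1$ in (4) shows.

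Taking $q=0$ gives $\|y\|_S^2\lesssim(h\epsilon)^{-1}\|y\|_0^2$. For $y=(0,\mathbf n)$, test (1) with $w=0$ and $\mathbf u=I_h(\zeta\,(1+r_3/\epsilon)_+\mathbf n)$, where $\zeta\in C_c^\infty(\Omega_p)$ has integral one. Since $\|\mathbf u\|_\epsilon^2\lesssim\epsilon$, we get $\|y\|_S^2\gtrsim\epsilon^{-1}$, while $\|y\|_0^2\simeq h$.

The bound $\lambda_{\max}(M^{-1}S)\lesssim1$ is (3). It is attained by $y=(r_3,\mathbf 0)$, by (5) and (8).

Finally, with the minimizer $q$, inverse inequalities give
$$
\|y\|_M^2\lesssim h^{-1}\|q\|_1^2+h^{-2}\|p-q\|^2+h^{-1}\|\mathbf g+q\mathbf n\|_{\Omega_p}^2\lesssim(h^{-1}+\epsilon^2h^{-2})\|y\|_S^2 .
$$
The hydrostatic state attains $h^{-1}$. An interior pressure hat function with $\mathbf g=\mathbf 0$ has $\|y\|_M^2\simeq h$ and $\|y\|_S^2\lesssim h^3\epsilon^{-2}$, so it attains $\epsilon^2h^{-2}$. ∎

## 5. Iteration counts

Let $P$ be symmetric positive definite and $0<\tau\le\frac12$. Let $k(P,\tau)$ be the least number of steps in which conjugate gradients, preconditioned by $P$ and started from zero, reduces the $S$-norm of the error by the factor $\tau$ for every right-hand side. Arithmetic is exact.

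By Greenbaum's theorem [13], $k(P,\tau)$ is the least degree of a real polynomial $R$ with $R(0)=1$ and $|R|\le\tau$ on the spectrum of $P^{-1}S$. The same number results if the residual is minimized and measured in the $P^{-1}$-norm.

We treat $P=I$ and $P=M$ together, with the following notation.

| $P$ | $\lambda_-$ | $\lambda_*$ | $\lambda_+$ | $\sigma(\lambda)$ | $d$ |
|---|---|---|---|---|---|
| $I$ | $1$ | $\epsilon^{-2}$ | $(h\epsilon)^{-1}$ | $(h\epsilon^2\lambda)^{-1}$ | $2$ |
| $M$ | $\min\{h,h^2/\epsilon^2\}$ | $h^2/\epsilon^2$ | $1$ | $(\epsilon\sqrt\lambda)^{-1}$ | $3$ |

The extreme eigenvalues have orders $\lambda_\pm$. On $[\lambda_*,\lambda_+]$, the function $\sigma$ decreases from $1/h$ to $1/\epsilon$. It is the spatial frequency associated with $\lambda$, on the plate when $d=2$ and in the fluid when $d=3$.

For $e\in\{1,d\}$, let $K_e$ be the largest $t$ such that $t^2\lambda_-\le\lambda_+$ and $t\le\sigma(t^2\lambda_-)^e$. Explicitly,
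$$
\begin{aligned}
P=I:&\quad K_1=(h\epsilon^2)^{-1/3},&& K_d=\min\{(h\epsilon)^{-1/2},\,(h\epsilon^2)^{-2/5}\},\\
P=M:&\quad K_1=h^{-1/2},&& K_d=\max\big\{h^{-1/2},\,\min\{\epsilon/h,\,h^{-3/4}\}\big\}.
\end{aligned} \tag{9}
$$
Note that $(\lambda_*/\lambda_-)^{1/2}\le K_1\le K_d\le1/h$ and $K_d\ge h^{-2/5}$.

For a diagonal matrix $\Theta$ with entries $\theta_i\in[1,2]$, put $I_\Theta=\Theta$ and $M_\Theta=B\Theta B^T$. These describe the same two methods in rescaled bases. For $I_\Theta$, the pressure and traction basis functions are multiplied by $\theta_i^{-1/2}$. For $M_\Theta$, the velocity and plate basis functions are multiplied by $\theta_i^{1/2}$.

### 5.1. Upper bounds

**Lemma 5.1.** For $\lambda_*\le\lambda\le\lambda_+$, at most $C\sigma(\lambda)^d$ eigenvalues of $P^{-1}S$ exceed $C\lambda$.

*Proof.* Write $\sigma=\sigma(\lambda)$. Divide $\Omega_f$ into cubes and $\Omega_p$ into squares of side $1/\lceil\sigma\rceil$. For $x=W^{-1}B^Ty$ we have $\|y\|_S^2=\|x\|_W^2=[Bx,y]$.

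If $P=M$, require that $\mathbf u$ have mean zero on each cube and $w$ on each square. By Poincaré's inequality and (2), $\|x\|_0\lesssim(\epsilon\sigma)^{-1}\|x\|_W$. Hence $\|y\|_S^2\lesssim\lambda\|y\|_M^2$.

If $P=I$, require that $\mathbf u+w\mathbf n$ have mean zero on each square. Scaled trace and Poincaré inequalities give $\|\mathbf u+w\mathbf n\|_{\Omega_p}\lesssim\sigma^{-1/2}\epsilon^{-1}\|x\|_W$. Hence $\|y\|_S^2\lesssim\epsilon^{-2}(\|p\|^2+\sigma^{-1}\|\mathbf g\|^2)\lesssim\lambda\|y\|_0^2$.

In each case we imposed $O(\sigma^d)$ linear conditions on $y$, so the min-max principle applies. ∎

**Theorem 5.2.** Under (H1), for $P\in\{I,M\}$ and every $\Theta$ as above,
$$
k(P_\Theta,\tau)\lesssim K_d\log(2/\tau).
$$

*Proof.* Since $P\le P_\Theta\le2P$, Theorem 4.3 and Lemma 5.1 also hold for $P_\Theta$. Take $\lambda=K_d^2\lambda_-$. Either $\lambda=\lambda_+$ or $\sigma(\lambda)^d=K_d$, so at most $O(K_d)$ eigenvalues $\lambda_i$ exceed $C\lambda$.

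As in [9], multiply the normalized Chebyshev polynomial of $[c\lambda_-,C\lambda]$, of degree $O(K_d\log(2/\tau))$, by the factors $1-z/\lambda_i$ for those eigenvalues. Each factor lies in $[0,1]$ on this interval. ∎

### 5.2. Distribution of the eigenvalues

Assume (H2) from now on. We show that the spectrum has only small gaps, except possibly near $\lambda_*$ and near its upper end. To do so, we follow the eigenvalues of the periodic problem as the frequency varies. We then turn its eigenvectors into approximate eigenvectors of the original problem by the classical device of cutting off Bloch waves.

We use complex scalars and write $r'=(r_1,r_2)$. Let $\xi\in2\pi\mathbb Z^2$ be taken modulo $2\pi/h$, with representative in $(-\pi/h,\pi/h]^2$, and put $s_\xi=1+|\xi|\lesssim1/h$. A periodic function *has frequency* $\xi$ if each horizontal translation by $hm$, $m\in\mathbb Z^2$, multiplies it by $e^{ih\xi\cdot m}$. The periodic matrices preserve frequency, and different frequencies are orthogonal in all our inner products.

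A function $f$ of frequency $\xi$ contains only horizontal Fourier modes of length at least $|\xi|$. Hence
$$
\|f\|\lesssim s_\xi^{-1}\|f\|_1,\qquad \|w\|_1\lesssim s_\xi^{-1}(\|\Delta_hw\|+\|w\|), \tag{10}
$$
where the second bound uses $\|w\|_1^2\le(\|\Delta_hw\|+\|w\|)\|w\|$. The minimizer in (4) has the same frequency as $y$. So (2), (5) and (8) give, at frequency $\xi$,
$$
\|x\|_0\lesssim\frac{\|x\|_W}{1+\epsilon s_\xi},\qquad
\|y\|_0\lesssim(\epsilon+s_\xi^{-1})\|y\|_S,\qquad
\|y\|_0\lesssim s_\xi^{-1}\|y\|_M. \tag{11}
$$

For a smooth periodic function $\chi(r')$, let $X$ be the diagonal matrix that multiplies nodal values by $\chi$.

**Lemma 5.3.** The following hold with constants depending on $\chi$.

(a) In the periodic problem, if one of the two arguments has frequency $\xi$, then
$$
\begin{aligned}
|[(WX-XW)x,x']|&\lesssim s_\xi^{-1}\|x\|_W\|x'\|_W,\\
|[(BX-XB)x,y]|&\lesssim s_\xi^{-1}\|x\|_W\|y\|_S,\\
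|[(PX-XP)y,y']|&\lesssim s_\xi^{-1}\|y\|_P\|y'\|_P .
\end{aligned}
$$

(b) If $\chi\in C_c^\infty(\Omega_p)$, then $X$ is bounded from either problem to the other in the norms of $W$, $S$ and $P$.

*Proof.* We first collect estimates whose constants are $O(\|\chi\|_{C^3})$. The sparse matrix $BX-XB$ has bounded entries, so it and its transpose are bounded in $\|\cdot\|_0$.

For piecewise quadratic $f$, elementwise interpolation and inverse estimates give the superapproximation bound [14]
$$
\|Xf-\chi f\|+h\|\nabla(Xf-\chi f)\|\lesssim h^2\|f\|_1 .
$$
It implies
$$
\|Xf-\chi f\|\lesssim h\|f\|,\qquad\|\nabla Xf-\chi\nabla f\|\lesssim\|f\|,\qquad\|\Delta_hXw-\chi\Delta_hw\|\lesssim\|w\|_1. \tag{12}
$$
To verify the last bound, let $\eta\in V_h$ and recall that $h\|\Delta_hw\|\lesssim\|w\|_1$. Up to an error $O(\|w\|_1\|\eta\|)$, the product $\langle\Delta_hXw-X\Delta_hw,\eta\rangle$ equals
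$$
\langle\nabla w,\nabla(\bar\chi\eta)\rangle-\langle\nabla(\chi w),\nabla\eta\rangle=\langle w\Delta\chi+2\nabla\chi\cdot\nabla w,\eta\rangle .
$$
This is also $O(\|w\|_1\|\eta\|)$, and the first bound in (12) lets us replace $X\Delta_hw$ by $\chi\Delta_hw$.

If $\chi$ has compact support, the same calculation applies with $w$ in one problem and $Xw,\eta$ in the other. This proves (b) for $W$. The other norms follow from (1), the bound on $BX-XB$, (3) and (8).

For (a), suppose first that the two arguments have frequencies $\xi$ and $\xi'$. We claim the three estimates with the factor $s_\xi^{-1}+s_{\xi'}^{-1}$.

- Each term of $[Wx,x']$ is a weighted $L^2$ product of $Lf$ and $Lf'$, where $L$ is the identity, $\nabla$, $D$ or $\Delta_h$. By (10), (12) and Korn's inequality, $\|LXf-\chi Lf\|\lesssim s_\xi^{-1}(\|Lf\|+\|f\|)$. The same holds for $f'$, with $\bar\chi$ and $\xi'$. This gives the claim for $W$.
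- For $B$, use (11) and $(\epsilon+s_{\xi'}^{-1})/(1+\epsilon s_\xi)\le s_\xi^{-1}+s_{\xi'}^{-1}$.
- For $M$, use (11) and $MX-XM=B(B^TX-XB^T)+(BX-XB)B^T$.

If $\chi=e^{2\pi im\cdot r'}$, only the pairs with $\xi'=\xi+2\pi m$ interact, and $s_\xi$ and $s_{\xi'}$ agree up to a factor $O(1+|m|)$. Thus (a) holds for this $\chi$ with constant $O((1+|m|)^4)$. Summing the Fourier series proves it for every smooth $\chi$. ∎

Below, $\lambda(1\pm\delta)$ denotes the interval $[\lambda(1-\delta),\lambda(1+\delta)]$. Eigenvalues are those of $P^{-1}S$, counted with multiplicity.

**Lemma 5.4.** Given $C_1$, there are $s_0,c,C>0$ with the following property. Let $s\ge s_0$. Suppose the periodic problem has $m$ $P$-orthonormal eigenvectors, each with a frequency satisfying $s_\xi\ge s$ and an eigenvalue in $\lambda(1\pm C_1/s)$. Then the original problem has at least $cm$ eigenvalues in $\lambda(1\pm C/s)$.

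*Proof.* Fix real $\chi,\tilde\chi\in C_c^\infty(\Omega_p)$ with $\int\chi=1$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Let $X$ and $\tilde X$ be the corresponding matrices.

Let $y$ be one of the eigenvectors, with eigenvalue $\mu$, and put $x=W^{-1}B^Ty$ in the periodic problem. Then $\|x\|_W=\|y\|_S=\sqrt\mu$. Let $y'$ be any vector of the original problem, and put $x'=W^{-1}B^Ty'$ there.

The matrices $B$ and $P$ of the two problems are local and agree away from the side walls. So do the matrices $W$, except for the inverse plate mass matrix in the term $\|\Delta_hw\|^2$. Both plate mass matrices have spectrum in $[ch^2,Ch^2]$. As in [15], one polynomial of degree $O(\log h^{-1})$ therefore approximates both inverses to within $h^{10}$. After this replacement, $W$ couples only nodes at distance $O(h\log h^{-1})$. It follows that
$$
[WXx,\tilde Xx']_{\rm per}=[WXx,x']+O(h)\|x\|_W\|x'\|_W,
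$$
where the subscript marks the periodic problem.

Write $\approx$ for equality up to $O\big(s^{-1}\sqrt\mu\,(\|y'\|_S+\sqrt\mu\|y'\|_P)\big)$. Lemma 5.3 gives
$$
\begin{aligned}
[SXy,y']&=[B^TXy,\tilde Xx']_{\rm per}\approx[XWx,\tilde Xx']_{\rm per}\approx[WXx,x']\\
&=[BXx,\tilde Xy']_{\rm per}\approx[XBx,\tilde Xy']_{\rm per}=\mu[XPy,\tilde Xy']_{\rm per}\approx\mu[PXy,y'] .
\end{aligned}
$$
Let $a_i$ be the coefficients of $Xy$ in a $P$-orthonormal eigenbasis of the original problem, with eigenvalues $\lambda_i$. Taking the supremum over $y'$ yields
$$
\sum_i\frac{(\lambda_i-\mu)^2}{\mu(\lambda_i+\mu)}\,|a_i|^2\lesssim s^{-2}. \tag{13}
$$

The component of $Xy$ at the frequency of $y$ equals $y$ plus contributions from the Fourier coefficients of $\chi$ with nonzero index in $h^{-1}\mathbb Z^2$. These sum to $O(h^{10})$ in absolute value, so $\|Xy\|_P\ge\frac12$ by (3) and (8).

Let $\Pi$ be the spectral projector of the original problem for $\lambda(1\pm C/s)$. If $C$ and then $s_0$ are large, (13) gives $\|\Pi Xy\|_P^2\ge\frac18$. Summing over the $m$ eigenvectors and using the Hilbert–Schmidt norm, we obtain $m/8\le\|\Pi X\|_{\rm HS}^2\lesssim\operatorname{rank}\Pi$. ∎

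**Lemma 5.5.** There are constants $0<c_0<1<C_0$ such that the original problem has

(a) an eigenvalue in $\lambda\big(1\pm C_0\sqrt{\lambda_-/\lambda}\big)$, whenever $C_0\lambda_-\le\lambda\le c_0\lambda_*$;

(b) at least $c_0\sigma(\lambda)^{d-1}$ eigenvalues in $\lambda(1\pm C_0/\sigma(\lambda))$, whenever $C_0\lambda_*\le\lambda\le c_0\lambda_+$.

*Proof.* We work in the periodic problem and order the eigenvalues at each frequency.

*Step 1: slow variation.* For $\chi=e^{2\pi ir_1}$, the matrix $X$ is unitary and maps frequency $\xi$ onto $\xi+(2\pi,0)$. By Lemma 5.3(a) and (1), for large $s_\xi$ it changes the norms of $W$, $P$ and $S$ by factors $1+O(s_\xi^{-1})$. By min-max, the $j$-th eigenvalue changes by such a factor.

*Step 2: high frequencies.* If $\xi_1\ge1/h$, then (1), (3) and (11) give
$$
\epsilon^{-1}\|y\|_0\lesssim\|y\|_S\lesssim h\epsilon^{-1}\|y\|_M\lesssim\epsilon^{-1}\|y\|_0 .
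$$
All eigenvalues at such a frequency are therefore $\simeq\lambda_*$.

*Step 3: starting frequencies.* Let $2\pi\le s\le c_1/h$ with $c_1$ small. Let $s\le\xi_1\le2s$ and $0\le\xi_2\le s$. Standard interpolation estimates give three families of vectors of frequency $\xi$.

1. The vectors with $\mathbf g=\mathbf 0$ and $p=I_h\big(e^{i\xi\cdot r'}\sum_{1\le l\le s}b_l\sin l\pi r_3\big)$ form a space of dimension $\lfloor s\rfloor$. On it, $\|y\|_M\lesssim s\|y\|_0$ by (5).
2. For $p=I_he^{i\xi\cdot r'+sr_3}$ and $\mathbf g=-p\mathbf n$, we have $\|y\|_S^2\lesssim s$ by (4), and $\|y\|_M^2\gtrsim h^{-1}$ by (5).
3. For $p=0$ and $\mathbf g=I_h(e^{i\xi\cdot r'}\mathbf n)$, we have $\|y\|_0^2\simeq h$. Testing (1) with $w=0$ and $\mathbf u=I_h((1+r_3)e^{i\xi\cdot r'+sr_3}\mathbf n)$ gives $\|y\|_S^2\gtrsim s/(1+\epsilon s)^2$.

*Step 4: crossing the level $\lambda$.* We fix $c_1$ small first, and then $c_0$ small and $C_0$ large.

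For (a), take $s=c_1\sqrt{\lambda/\lambda_-}$, so that $s_0\le s\le c_1/h$. At a starting frequency, the smallest eigenvalue is $\lesssim\lambda_-s^2$ and hence below $\lambda$. For $P=I$ this follows from family 1 and (3). For $P=M$ it follows from family 2, since the range in (a) is empty unless $\lambda_-=h$.

Now increase $\xi_1$ in steps of $2\pi$. By Step 2, the smallest eigenvalue eventually exceeds $\lambda$. By Step 1, it passes through $\lambda(1\pm C_1/s)$. Lemma 5.4 gives (a).

For (b), take $s=c_1\sigma(\lambda)$, so that $s_0/\epsilon\le s\le c_1/h$. If $P=I$, family 3 shows that the largest eigenvalue at each starting frequency is $\gtrsim(h\epsilon^2s)^{-1}=\lambda/c_1$. If $P=M$, family 1 and (11) show that the $\lfloor s\rfloor$ largest are $\gtrsim(\epsilon s)^{-2}=\lambda/c_1^2$.

These eigenvalues start above $\lambda$, and by Step 2 they end below it as $\xi_1$ increases. There are $\gtrsim s$ choices of $\xi_2$. We thus find $\gtrsim s^{d-1}$ eigenvalues in $\lambda(1\pm C_1/s)$ with distinct labels $(\xi,j)$. Their eigenvectors can be chosen $P$-orthonormal, and Lemma 5.4 gives (b). ∎

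### 5.3. Lower bounds

The next lemma turns this spectral information into a lower bound on polynomial degree. It allows one gap, and increasingly tight clusters far from the origin. It is in the spirit of the potential-theoretic estimates for polynomials on discrete sets in [10, 16].

**Lemma 5.6.** For each $L\ge1$ there is $\gamma>0$ with the following property. Let $\Sigma\subset(0,\infty)$, $a,K>0$ and $0<\eta\le1$. Suppose that for each $t\in[0,K]\setminus[a,La]$ there is an integer $m\ge1$ such that $\Sigma\cap[t-Lm,t+Lm]$ contains $m$ points at mutual distances at least $\eta$, and
$$
(m-1)\log(2Lm/\eta)\le\gamma t^2/K. \tag{14}
$$
Then every real even polynomial $f$ with $f(0)=1$ and $|f|\le\frac12$ on $\Sigma$ has degree at least $\gamma K$.

*Proof.* Replacing $a$ by $\min\{a,K\}$, we may assume $a\le K$. On the closed upper half-plane, consider the harmonic function
$$
\Psi(z)=3\log|z+i|^2-2\log|z/2+i|^2 .
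$$
It satisfies $\Psi(0)=0$ and $|\nabla\Psi|\le8$, and $\Psi(z)=2\log|z|+O(1)$ at infinity. Let $\partial$ denote the derivative in the imaginary direction. For real $t$,
$$
\Psi(t)\ge\log(1+t^2),\qquad\partial\Psi(t)=\frac{16-2t^2}{(1+t^2)(4+t^2)} .
$$
Choose $A=A(L)>0$ so that $A\,\partial\Psi<-8$ on $[3,3L]$, and put
$$
\Phi(z)=\gamma K\,\Psi(3z/K)+\gamma Aa\,\Psi(3z/a).
$$
Then $\partial\Phi<0$ on $[a,La]\cup[K,\infty)$, and $\Phi(t)\ge\gamma t^2/K$ on $[0,K]$. Also $|\nabla\Phi|\le\omega:=24(1+A)\gamma$. Fix $\gamma$ so that $e^{5L\omega}\le\frac43$.

Suppose $\deg f<\gamma K$. The subharmonic function $\log|f|-\Phi$ tends to $-\infty$ at infinity, so it attains its maximum at a real point $t$. By symmetry we may take $t\ge0$. Comparison with the origin gives
$$
|f(t)|\ge e^{\Phi(t)}. \tag{15}
$$
Since $f$ is real, $\partial\log|f|(t)=0$. Maximality forces $\partial\Phi(t)\ge0$, so $t\in[0,K]\setminus[a,La]$. Maximality and reflection in the real axis also give $|f(z)|\le|f(t)|e^{\omega|z-t|}$ for all complex $z$.

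Interpolate $f$ at the $m$ points belonging to $t$. By Lagrange's formula and (14), the value of the interpolant at $t$ is at most
$$
\tfrac12m(Lm/\eta)^{m-1}\le\tfrac12(2Lm/\eta)^{m-1}\le\tfrac12e^{\Phi(t)}
$$
in modulus. By Cauchy's estimate on circles of radius $4Lm$, the interpolation error at $t$ is at most
$$
(Lm)^m\max_{|t'-t|\le Lm}\frac{|f^{(m)}(t')|}{m!}\le4^{-m}e^{5L\omega m}|f(t)|\le\tfrac13|f(t)| .
$$
Hence $|f(t)|\le\frac34e^{\Phi(t)}$, which contradicts (15). ∎

Lemma 5.5(b) counts multiplicities, whereas Lemma 5.6 needs separated points. Separation comes from an estimate of Minami type [17], which we prove by the argument of Combes, Germinet and Klein [18].

**Lemma 5.7.** Fix $\alpha\ge1$, and let the $\theta_i$ be independent and uniform on $[1,1+h^\alpha]$. With probability at least $1-h$, all ratios of consecutive eigenvalues of $P_\Theta^{-1}S$ exceed $(1+h^{2\alpha+8})^{1/2}$.

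*Proof.* The reciprocals of these eigenvalues are the eigenvalues of
$$
H=S^{-1/2}P_\Theta S^{-1/2}=\sum_{i=1}^N\theta_ia_ia_i^T,
$$
where the vectors $a_i$ are deterministic and $N\lesssim h^{-3}$. Let $n_J$ count the eigenvalues of $H$ in $J=[\mu,(1+\delta)\mu]$. Then
$$
n_J\le\mu^{-1}\operatorname{tr}\big(H\,1_J(H)\big)\le2\mu^{-1}\sum_ia_i^T1_J(H)a_i .
$$
The spectral averaging inequality for rank-one perturbations (see [18]) states that $\int_{\mathbb R}a_i^T1_J(H)a_i\,d\theta_i\le|J|$. Hence $\mathbb E\,n_J\le2N\delta h^{-\alpha}$.

Let $n_J^{(i)}$ be the count after $\theta_i$ is replaced by an independent copy. It is independent of $\theta_i$ and has the law of $n_J$. By interlacing, $n_J-1\le n_J^{(i)}$. Integrating first in $\theta_i$, we obtain
$$
\mathbb E\,n_J(n_J-1)\le2\mu^{-1}\sum_i\mathbb E\big(a_i^T1_J(H)a_i\;n_J^{(i)}\big)\le(2N\delta h^{-\alpha})^2 .
$$
By Theorem 4.3, there are $O(\delta^{-1}\log h^{-1})$ deterministic intervals $J$ such that any two eigenvalues with ratio in $[1,(1+\delta)^{1/2}]$ lie together in one of them. For $\delta=h^{2\alpha+8}$, the union bound gives failure probability $O(h^2\log h^{-1})$. ∎

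**Theorem 5.8.** Assume (H1) and (H2). Let $P\in\{I,M\}$ and $0<\tau\le\frac12$, and let $K_1$ and $K_d$ be as in (9).

(a) In the nodal basis, $k(P,\tau)\gtrsim K_1$. In particular, $k(M,\tau)\gtrsim h^{-1/2}$ for every $\delta t\le1$.

(b) Fix $\alpha\ge1$ and let $\Theta$ be random as in Lemma 5.7. For each $h\le h_0(\alpha)$ and each $\delta t\le1$, with probability at least $1-h$,
$$
K_d\lesssim k(P_\Theta,\tau)\lesssim K_d\log(2/\tau).
$$

*Proof.* The upper bound is Theorem 5.2. Rescaling changes each eigenvalue by a factor $1+O(h)$, so Lemma 5.5 also holds for $P_\Theta$ after $C_0$ is enlarged.

Let $R$ be a polynomial attaining the iteration count, and let $\lambda_i$ be the eigenvalues. Take $e=1$ in (a) and $e=d$ in (b). We apply Lemma 5.6 with
$$
f(t)=R(\lambda_-t^2),\qquad\Sigma=\big\{\sqrt{\lambda_i/\lambda_-}\big\},\qquad a=\sqrt{c_0\lambda_*/\lambda_-},\qquad K=\sqrt{c_0}\,K_e,
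$$
and a large constant $L\ge C_0/c_0$.

Let $t<a$. Then $\Sigma$ has a point within bounded distance of $t$. This follows from Lemma 5.5(a) if $t^2\ge C_0$, and from $\min\Sigma\simeq1$ otherwise. We take $m=1$, for which (14) is trivial.

Now let $La<t\le K$, and put $\sigma=\sigma(t^2\lambda_-)$. Lemma 5.5(b) gives at least $\lceil c_0\sigma^{d-1}\rceil$ points of $\Sigma$, with multiplicity, within $C_0t/\sigma$ of $t$. In case (a) we have $t\le\sigma$, so $m=1$ works again.

In case (b) we have $t\le\sigma^d$. There are therefore $m=\lceil c_0t/\sigma\rceil$ such points, all within $Lm$ of $t$. On the event of Lemma 5.7, their mutual distances are at least $\eta=ch^{2\alpha+8}$. The product $t\,\sigma(t^2\lambda_-)$ is nonincreasing in $t$, and it is at least $K_d^{1+1/d}$ at $t=K_d$. Hence
$$
m-1\le t/\sigma\le t^2K_d^{-1-1/d}.
$$
Since $\log(2Lm/\eta)=O(\log h^{-1})$ and $K_d\ge h^{-2/5}$, condition (14) holds for $h\le h_0(\alpha)$.

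In both cases, Lemma 5.6 gives $2\deg R\ge\gamma K$. ∎

**Remark (GMRES).** For $P=I$, the number $k(I,\tau)$ is also the worst-case count of unrestarted GMRES. For $P=M$, (3) and (8) give $\kappa(M)\lesssim h^{-2}$. Reducing the Euclidean norm of the residual, or of the preconditioned residual, by a factor $ch$ therefore halves the $M^{-1}$-norm of the residual. So the lower bounds of Theorem 5.8 apply to left and right preconditioned GMRES, restarted or not, for every tolerance $\tau\le ch$.

**Remark (the experiments in [3]).** The mesh refinement test in [3] has $\delta t=10^{-4}$ and $h\ge1/32$. It lies in the regime $\delta t\le h^2$, where the preconditioner helps most. Its reported preconditioned condition numbers, between 19 and 27, and iteration counts, between 32 and 92, do not display the growth proved here. Our results are asymptotic, they assume (H1), and the lower bounds on counts concern the worst right-hand side under (H2). We have not repeated those computations.

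## 6. Conclusions

For the fluid–plate Schur complement on a cube, under (H1) and with fixed physical parameters, we have determined the orders of both condition numbers for all $\delta t\le1$. The preconditioner $BB^T$ lowers the order when $\delta t\ll h^{2/3}$ and raises it when $\delta t\gg h^{2/3}$.

On uniform meshes, its worst-case iteration count is at least of order $h^{-1/2}$, and exactly of this order for $\delta t\le h$. For a fixed time step, this already exceeds the $O(h^{-2/5})$ steps of the unpreconditioned method. After a tiny random rescaling of the basis, both counts have the orders $K_d$ in (9) with high probability, and they also cross at $\delta t\simeq h^{2/3}$. Whether the orders $K_d$ hold in the unscaled nodal basis for every time step remains open.
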